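# Multiscale doubly robust nearest neighbors and the minimax entrywise rate in factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entrywise estimation of an $N\times T$ matrix with means $f(u_i,v_t)$. The function $f$ and the $d$-dimensional factors are unknown, and each entry is observed with noise with probability $p$. For twice differentiable $f$ satisfying an identification condition, the doubly robust nearest neighbor estimate of Dwivedi et al. has squared error $\widetilde O(N^{-4/(d+4)})$ when $N=T$, $p$ is constant and the factors are uniform. We improve this to $\widetilde O(N^{-4/(d+2)}+N^{-1})$ in the same model, and lower the required sampling rate from about $N^{-1/2}$ to $\log N/N$. Both gains follow from a bound for arbitrary fixed factors, which recovers their main theorem, up to constants, as a special case. For every smoothness $s\ge2$ and $N\asymp T$, we also show that the minimax squared max-norm error is of exact order
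$$\Big(\frac{\log N}{pNT}\Big)^{s/(s+d)}+\frac{\log N}{pN},$$
and we attain it in polynomial time. This rate holds whenever the exponent in the identification condition is below 4. For $s=2$, the result cannot be extended to exponent 4.

## 1 Introduction

Recommender systems and panel experiments often call for an accurate estimate of each entry of a partly observed matrix. We call the rows units and the columns times. For $i\in[N]$ and $t\in[T]$, the data are
$$Y_{i,t}=\begin{cases}\theta_{i,t}+\varepsilon_{i,t}&\text{if }A_{i,t}=1,\\ \star&\text{if }A_{i,t}=0,\end{cases}\qquad \theta_{i,t}=f(u_i,v_t).\tag{1}$$
Here $\varepsilon_{i,t}$ is noise and $\star$ marks a missing value. Neither $f$ nor the latent factors $u_i,v_t\in\mathbb R^d$ are known. The target is $\Theta=(\theta_{i,t})$.

Nearest neighbor (NN) methods average over similar units or similar times. Dwivedi, Chin, Tomkins, Klasnja, Murphy and Shah [1] combine the two into a doubly robust estimate (DR-NN). They assume that $f$ is twice differentiable and that the mean squared distance between two rows is at least $c\|u-u'\|^\alpha$, and likewise for columns. For $\alpha=2$, uniform factors, $N=T$ and constant $p$, their main theorem gives squared error $\widetilde O(N^{-4/(d+4)})$.

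This is the case $s=2$ of the *one-way rate* $N^{-2s/(2s+d)}$, which one gets by regressing a single column on known unit factors [2]. Local principal components [3] and singular value thresholding [4] also lead to the one-way rate. An oracle that knew both sets of factors could pool all $N^2$ entries and reach the faster *two-way rate* $N^{-2s/(s+d)}$. We ask how much of that gain is available when neither set is known.

**Our contributions.** In the model of [1] with $\alpha<4$, all of it is available, apart from an unavoidable parametric term.

1. We introduce *multiscale DR-NN* and bound its error for arbitrary factors and all $\alpha$ (Thm. 3.1). With one scale, the bound implies that of [1, Thm. 3.1] up to constants. With logarithmically many scales, it is polynomially smaller in the setting above (Cors. 1 and 2).
2. For $\alpha<4$, we recover the factors at the parametric rate, up to a smooth bi-Lipschitz change of coordinates (Prop. 1). This needs only $p\gtrsim\log(N+T)/\min(N,T)$. It uses no eigengap and allows heteroskedastic noise.
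3. We determine the minimax max-norm rate, including its logarithms, for every $s\ge2$ (Thms. 3.2 and 3.3). For $s=2$, we show that the restriction $\alpha<4$ is sharp.

**Organization.** Sec. 2 describes the model and the algorithm, and Sec. 3 states the results. Sec. 4 relates them to earlier work, and Sec. 5 lists what remains open. All proofs are in the appendices.

## 2 Problem set-up and algorithm

### 2.1 Data generating mechanism

**Assumption 1 (Missingness and noise).** Given the factors, all the variables $A_{i,t}$ and $\varepsilon_{i,t}$ are independent. Moreover, $A_{i,t}\sim\mathrm{Bernoulli}(p)$, $\mathbb E\varepsilon_{i,t}=0$ and $|\varepsilon_{i,t}|\le L$, where $L\ge1$ is a constant.

We treat $p$ and $L$ as known. Put $Z_{i,t}=Y_{i,t}/p$ for observed entries and $Z_{i,t}=0$ otherwise, so that $\mathbb EZ=\Theta$. Write $n=\min(N,T)$.

### 2.2 Algorithm

#### 2.2.1 An intuitive construction

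Let $\bar Z(I,J)$ be the average of $Z$ over $I\times J$. Suppose that $I$ contains the units within latent distance $h$ of $i$, and $J$ the times within distance $g$ of $t$. Apart from its normalization, DR-NN is
$$\bar Z(\{i\},J)+\bar Z(I,\{t\})-\bar Z(I,J).$$
Its bias is of order $hg$. Its variance comes from the first two terms, each of which uses a single row or column.

The bias depends on the radii only through $b=hg$. We can therefore use a whole staircase of rectangles along the curve $hg=b$ and combine them by inclusion and exclusion. For uniform factors, each rectangle holds about $NTb^d$ entries. Balancing $b^2$ against $1/(pNTb^d)$ gives squared error $(pNT)^{-2/(d+2)}$, which is the two-way rate.

The thin rectangles at the ends of the staircase need very close neighbors. Comparing two rows entry by entry resolves latent distances only down to about $(p^2T)^{-1/4}$. We reach $(pT)^{-1/2}$ by first summing each row over a bounded number of groups of similar columns.

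#### 2.2.2 Multiscale DR-NN for missing and noisy data

**Sample split.** Fix $(i,t)$. Put $i$ in $\mathbf N_0$, and assign every other unit to $\mathbf N_0$ or $\mathbf N_1$ by an independent fair coin. Split the times into $\mathbf T_0\ni t$ and $\mathbf T_1$ in the same way. We use one of the following two distances.

**Pairwise distances.** These follow [1] and require a common, known noise variance $\sigma^2$. Set $\hat\rho^{\rm unit}(i)=0$ and, for $j\ne i$,
$$\hat\rho^{\rm unit}(j)=\frac{2}{p^2T}\sum_{\tau\in\mathbf T_1}A_{i,\tau}A_{j,\tau}\big\{(Y_{i,\tau}-Y_{j,\tau})^2-2\sigma^2\big\}.$$
Define $\hat\rho^{\rm time}(\tau)$ symmetrically, using $\mathbf N_1$.

**Pooled distances.** Fix an integer $K$, and let $\hat\Theta_1$ be a best approximation of rank at most $K$ to the block of $Z$ on $\mathbf N_1\times\mathbf T_1$. Partition its columns into groups $G_1,\dots,G_K$, possibly empty, whose $K$-means cost is within a factor 10 of the optimum. Trying all $K$-tuples of columns as centers achieves this in polynomial time for fixed $K$. Partition its rows into $G'_1,\dots,G'_K$ in the same way. For $j\in\mathbf N_0$ and $\tau\in\mathbf T_0$, put
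$$\hat x_j=\Big(\frac1T\sum_{\tau'\in G_k}Z_{j,\tau'}\Big)_{k\le K},\qquad \hat y_\tau=\Big(\frac1N\sum_{j'\in G'_k}Z_{j',\tau}\Big)_{k\le K}.$$
Set $\hat\rho^{\rm unit}(j)=\|\hat x_j-\hat x_i\|^2$ and $\hat\rho^{\rm time}(\tau)=\|\hat y_\tau-\hat y_t\|^2$.

**The estimate.** Choose thresholds $r_1\le\dots\le r_m$ and $q_1\le\dots\le q_m$. Let $I_0=\{i\}$, $J_0=\{t\}$ and, for $k\ge1$,
$$I_k=\{j\in\mathbf N_0:\hat\rho^{\rm unit}(j)\le2r_k\},\qquad J_k=\{\tau\in\mathbf T_0:\hat\rho^{\rm time}(\tau)\le2q_k\}.$$
The estimate $\hat\theta^{\rm MS}_{i,t}$ is the projection onto $[-L,L]$ of
$$\sum_{k=0}^m\bar Z(I_k,J_{m-k})-\sum_{k=1}^m\bar Z(I_k,J_{m+1-k}).\tag{2}$$

## 3 Main results

### 3.1 Set-up for analysis

The next assumption is [1, Assum. 4], with the domain made explicit.

**Assumption 2 (Non-linear factor model).** The factors lie in compact convex sets $\mathcal X,\mathcal Y\subset\mathbb R^d$ with non-empty interiors. On $\mathcal X\times\mathcal Y$, the function $f$ is twice continuously differentiable, and $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|_{\rm op}$ are at most $L$. For some $c_f>0$ and all $u,u'\in\mathcal X$, $v,v'\in\mathcal Y$,
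$$\begin{aligned}\rho^{\rm unit}(u,u')&:=\frac1T\sum_{\tau=1}^T\big(f(u,v_\tau)-f(u',v_\tau)\big)^2\ge c_f\|u-u'\|^{\alpha_1},\\ \rho^{\rm time}(v,v')&:=\frac1N\sum_{j=1}^N\big(f(u_j,v)-f(u_j,v')\big)^2\ge c_f\|v-v'\|^{\alpha_2}.\end{aligned}\tag{3}$$

Since $f$ is Lipschitz, $\alpha_1,\alpha_2\ge2$. We count the available neighbors by
$$S_{i,r}=\#\{j\in[N]:\rho^{\rm unit}(u_i,u_j)\le r\},\qquad S_{t,q}=\#\{\tau\in[T]:\rho^{\rm time}(v_t,v_\tau)\le q\}.$$

**Example 1 (Discrete factors).** Each factor value that occurs is shared by at least a fraction $1/(2M)$ of the units, or of the times.

**Example 2 (Continuous factors).** All factors are independent and uniform on $\mathcal X=\mathcal Y=[0,1]^d$.

For $\delta\in(0,1)$, let $\ell=\log((N+T)/\delta)$. The constant $K_0$ depends only on $(L,c_f,\alpha_1,\alpha_2,\mathcal X,\mathcal Y)$. The constants $c,C,C_0$ may also depend on $K$ and on the other fixed parameters of a statement, but never on $N,T,p,m,\delta$. We take $C_0$ sufficiently large. The notation $\widetilde O$ hides powers of $\log(N+T)$.

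### 3.2 Non-asymptotic guarantee

**Theorem 3.1 (Non-asymptotic guarantee for $\hat\theta^{\rm MS}_{i,t}$).** *Let Assumptions 1 and 2 hold, fix $(i,t)$ and $\delta\in(0,1)$, and consider either of two cases.*

*(a) Pairwise distances are used, the noise has common variance $\sigma^2$, and $p^2n\ge C_0\ell$. Put*
$$(\gamma_1,\gamma_2)=(\alpha_1,\alpha_2),\qquad r_{\min}=C_0\sqrt{\frac{\ell}{p^2T}},\qquad q_{\min}=C_0\sqrt{\frac{\ell}{p^2N}}.$$

*(b) Pooled distances are used with $K\ge K_0$, both $\alpha_1,\alpha_2<4$, and $pn\ge C_0\ell$. Put*
$$(\gamma_1,\gamma_2)=(2,2),\qquad r_{\min}=\frac{C_0\ell}{pT},\qquad q_{\min}=\frac{C_0\ell}{pN}.$$

*Suppose that $r_1\ge r_{\min}$, $q_1\ge q_{\min}$ and $\min(S_{i,r_1},S_{t,q_1})\ge C_0\ell$. Then, given the factors, with probability at least $1-\delta$,*
$$(\hat\theta^{\rm MS}_{i,t}-\theta_{i,t})^2\le C(\mathbb B+\mathbb V),$$
*where, with the convention $S_{i,r_0}=S_{t,q_0}=1$,*
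$$\mathbb B=\Big(\sum_{k=1}^m r_k^{1/\gamma_1}q_{m+1-k}^{1/\gamma_2}\Big)^2,\qquad \mathbb V=\frac{\log(8/\delta)}p\sum_{k=0}^m\frac1{S_{i,r_k}S_{t,q_{m-k}}}.$$

The proof is in App. A. For $m=1$, case (a) gives a bound of order
$$r_1^{2/\alpha_1}q_1^{2/\alpha_2}+\frac{\log(8/\delta)}p\Big(\frac1{S_{i,r_1}}+\frac1{S_{t,q_1}}\Big).$$
The bound in [1, Thm. 3.1] has the larger squared bias $r_1^{4/\alpha_1}+q_1^{4/\alpha_2}$ and an extra variance term $1/(p^3S_{i,r_1}S_{t,q_1})$. It also requires of order $\ell/p^2$ neighbors on each side. Thus, treating $\sigma$ as a constant, one scale already recovers that guarantee.

Case (b) rests on the following result, proved in App. B. Define
$$\Phi(u)=\Big(\frac1T\sum_{\tau\in G_k}f(u,v_\tau)\Big)_{k\le K},\qquad\Psi(v)=\Big(\frac1N\sum_{j\in G'_k}f(u_j,v)\Big)_{k\le K}.$$

**Proposition 1 (Latent coordinates at the parametric rate).** *In case (b), with probability at least $1-\delta/4$ given the factors,*
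$$c\|u-u'\|\le\|\Phi(u)-\Phi(u')\|\le\rho^{\rm unit}(u,u')^{1/2}\quad\text{for all }u,u'\in\mathcal X,$$
$$\max_{j\in\mathbf N_0}\|\hat x_j-\Phi(u_j)\|\le C\sqrt{\ell/(pT)},$$
*and the symmetric statements hold for $\Psi$ and $\hat y_\tau$. The constants $c,C$ do not depend on $C_0$.*

The groups need only be coarsely correct. A different grouping changes the map $\Phi$, but $\hat x_j$ remains unbiased for $\Phi(u_j)$, and $\Phi$ remains as smooth as $f$.

### 3.3 Improvement in the error rates

From now on, $\delta=(N+T)^{-3}$. A union bound then covers all entries at once, with failure probability at most $1/(N+T)$.

**Corollary 1 (Error rates under polynomial growth).** *Let Assumptions 1 and 2 hold with $\alpha_1=\alpha_2=\alpha$. Suppose that, for constants $\beta,c_S,C_S>0$,*
$$S_{i,r}\ge c_SNr^\beta\ \text{ if }\ \frac{C_S\ell}N\le r^\beta\le1,\qquad S_{t,q}\ge c_STq^\beta\ \text{ if }\ \frac{C_S\ell}T\le q^\beta\le1.\tag{4}$$
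*With the geometric thresholds specified in App. C, the following bounds hold with probability at least $1-\delta$.*

*(a) For pairwise distances, common noise variance, $N=T$ and constant $p$,*
$$(\hat\theta^{\rm MS}_{i,t}-\theta_{i,t})^2=\widetilde O\Big(N^{-\frac{\min(4,\,2+\beta)}{2+\alpha\beta}}+N^{-\frac2\alpha}\Big).$$

*(b) For pooled distances with $K\ge K_0$ and $\alpha<4$, and for all $N,T,p$,*
$$(\hat\theta^{\rm MS}_{i,t}-\theta_{i,t})^2=\widetilde O\Big((pNT)^{-\frac1{1+\beta}}+\frac1{pn}\Big).$$

For $N=T$ and constant $p$, the exponent in [1, Cor. 3] is $\min\{\frac4{4+\alpha\beta},\frac2\alpha\}$. The fraction $\frac{4+2\beta}{4+2\alpha\beta}$ is the mediant of $\frac4{4+\alpha\beta}$ and $\frac{2\beta}{\alpha\beta}$, so it lies between them. Hence part (a) is never worse, and it is strictly better whenever $\frac4{4+\alpha\beta}<\frac2\alpha$. Part (b) has exponent $\min\{\frac2{1+\beta},1\}$, which is strictly better for every $\beta>0$ and $\alpha\in[2,4)$.

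**Corollary 2 (Error rates for Examples 1 and 2).** *In case (b) of Thm. 3.1, suitable thresholds give, with probability at least $1-2/(N+T)$,*
$$\|\hat\Theta^{\rm MS}-\Theta\|_{\max}^2=\begin{cases}\widetilde O\big(\frac{M^2}{pNT}+\frac1{pn}\big)&\text{in Example 1, if }n\ge2C_0M\ell,\\[1mm] \widetilde O\big((pNT)^{-\frac2{d+2}}+\frac1{pn}\big)&\text{in Example 2.}\end{cases}$$

Both corollaries are proved in App. C. For $N=T$ and $\alpha=2$, ignoring logarithms, the comparison is as follows.

| | DR-NN [1] | Multiscale DR-NN |
|---|---|---|
| Example 1, constant $p$ | $M/N$ | $M^2/N^2+1/N$ |
| Example 2, constant $p$ | $N^{-4/(d+4)}$ | $N^{-4/(d+2)}+1/N$ |
| Sampling rate required | $p\gg N^{-1/2}$ | $p\gg N^{-1}$ |

### 3.4 The minimax rate for every smoothness

Fix $s\ge2$ and put $\bar s=\lceil s\rceil-1$. Let $\mathcal F(s,\alpha)$ consist of the functions on $[0,1]^{2d}$ such that:

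- the smoothness bounds of Assumption 2 hold;
- all partial derivatives up to order $\bar s$ are bounded by $L$, and those of order $\bar s$ are $(s-\bar s)$-Hölder with constant $L$;
- condition (3) holds with $\alpha_1=\alpha_2=\alpha$ when the averages are replaced by integrals over $[0,1]^d$.

Define
$$\mathcal R_s=\Big(\frac{\ell}{pNT}\Big)^{s/(s+d)}+\frac\ell{pn}.$$
We work in the regime
$$pn\ge C_0\ell,\qquad n\,\mathcal R_s^{d/(2s)}\ge C_0\ell.\tag{5}$$
The second condition only excludes very unbalanced shapes. If $N\asymp T$, it holds for all $p$ once $n$ is large.

**Balanced neighbor weights.** To use higher smoothness, we replace the weights in (2) by weights that balance polynomials in the pooled coordinates. Let $z_{j,\tau}=(\hat x_j-\hat x_i,\hat y_\tau-\hat y_t)\in\mathbb R^{2K}$ and $\epsilon=\sqrt{\ell/(pn)}$. For a matrix $W$ supported on $\mathbf N_0\times\mathbf T_0$, put
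$$\mathcal L(W)=\sum_{|\nu|\le\bar s}\Big|\sum_{j,\tau}W_{j,\tau}z_{j,\tau}^\nu-\mathbf 1_{\nu=0}\Big|+\sum_{j,\tau}|W_{j,\tau}|\big(\|z_{j,\tau}\|^s+\epsilon\big)+\sqrt{\frac\ell p}\|W\|_F+\frac\ell p\|W\|_{\max},$$
where $\nu$ ranges over multi-indices. Let $\hat W$ minimize $\mathcal L$ to within a factor 2, and set $\hat\theta^{\rm bal}_{i,t}=\langle\hat W,Z\rangle$. This is a convex program of polynomial size, and it involves no bandwidth.

**Theorem 3.2 (Guarantee for $\hat\Theta^{\rm bal}$).** *Let Assumption 1 hold, with factors as in Example 2 and $f\in\mathcal F(s,\alpha)$ for some $\alpha\in[2,4)$. If $K\ge K_0$ and (5) holds, then*
$$\mathbb P\big(\|\hat\Theta^{\rm bal}-\Theta\|_{\max}^2\le C\mathcal R_s\big)\ge1-\frac1{N+T}.$$

**Theorem 3.3 (Minimax lower bounds).** *Let the factors be as in Example 2, and let Assumption 1 hold with i.i.d. noise of density $\cos^2(\pi y/2)$ on $[-1,1]$. Let $L$ be large enough and $c_f$ small enough, depending on $(s,d,\alpha)$. The infima below run over all estimators.*

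*(a) For $s,\alpha\ge2$, as $n\to\infty$ subject to (5),*
$$\inf_{\hat\Theta}\sup_{f\in\mathcal F(s,\alpha)}\mathbb P\big(\|\hat\Theta-\Theta\|_{\max}^2\ge c\mathcal R_s\big)\to1.$$

*(b) If $N=T=n$ and $pn\to\infty$, then*
$$\inf_{\hat\Theta}\sup_{f\in\mathcal F(2,4)}\mathbb P\Big(\|\hat\Theta-\Theta\|_{\max}^2\ge c\,(pn)^{-\frac{d+4}{2d+4}}\Big)\to1.$$

The proofs are in Apps. D and E. Thm. 3.2 and part (a) identify $\mathcal R_s$ as the minimax rate for all $\alpha\in[2,4)$. In particular, the rate of multiscale DR-NN in Example 2 is optimal up to logarithms.

Part (b) shows that $\alpha<4$ cannot be relaxed for $s=2$, in any dimension. Indeed, let $pn=n^\lambda$ with $0<\lambda\le1$ and $\lambda<4/d$. Then the bound in part (b) exceeds $\mathcal R_2$ by a power of $n$. For $d\le3$, this includes fully observed matrices.

## 4 Discussion

### 4.1 Earlier rates

Feng [3] attains the one-way rate uniformly over entries by local principal components. Deaner, Hsiang and Zeleneev [5] attain its Lipschitz version, up to logarithms, by kernel smoothing. Neither work uses smoothness across columns. Xu [4] obtains mean squared error $(pN)^{-2s/(2s+d)}$ by a spectral method, without an identification condition. For $N=T$, our rate is polynomially faster than the one-way rate for every $s\ge2$ and $d$. Our proofs use (3) on both sides to obtain this gain.

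Two-way rates were known for mean squared error in several settings. Gao, Lu and Zhou [6] and Gao, Lu, Ma and Zhou [7] obtain them, together with a clustering term, for graphons and biclustering models by combinatorial least squares. For smoothness at most one, Yu [8] obtains them when one set of factors is observed. Sadhukhan, Paul and Dwivedi [9] obtain them in an intermediate regime when neither set is observed, with a slower entrywise rate.

Freeman and Kristensen [10, 11] are closest to Thm. 3.2 in approach. They show that finitely many singular functions of $f$ can serve as proxies for the factors, and they regress outcomes on estimates of these proxies. They also describe the resulting error as a nonparametric term plus terms of order $1/N+1/T$. Their focus is identification and inference on common panel parameters. To our knowledge, the max-norm rate under sparse sampling, its optimality, and the threshold $\alpha=4$ are new.

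### 4.2 Origins of the constructions

The three-term formula behind DR-NN appears in blind regression [12], and a related correction underlies two-way grouped fixed effects [13]. Formula (2) is the combination formula for sparse grids [14, 15], applied to estimated neighborhoods. Gavish and Coifman [16] used sparse grids for matrices with mixed smoothness on row and column trees.

Representing a latent factor by a few injective averages is the approach of Bonhomme, Lamadon and Manresa [17], also used by Beyhum and Mugnier [18]. Those works assume that such averages are available, whereas Prop. 1 constructs them from (3). Choosing weights by minimizing a bound on bias and variance goes back to Sacks and Ylvisaker [19]. Our lower bounds use standard testing arguments [20].

## 5 Conclusion

In the model of [1] with $\alpha<4$ and uniform factors, not knowing the factors adds only $\log(N+T)/(pn)$ to the two-way squared error.

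Several questions remain open. For $\alpha\ge4$, our upper and lower bounds do not match. The constants for pooled distances, including $K_0$, can grow at least exponentially with $d$, and we have not tested the methods numerically. Finally, we have not treated data-driven tuning, or confidence intervals of the kind given in [1].

## Appendix A. Proof of Thm. 3.1: Non-asymptotic guarantee

We use two facts throughout. First, integrating $\nabla^2_{uv}f$ over a product of two segments gives
$$|f(u,v)-f(u',v)-f(u,v')+f(u',v')|\le L\|u-u'\|\,\|v-v'\|.\tag{6}$$
Second, the entries of $Z$ are independent given the factors, with $|Z_{j,\tau}|\le2L/p$ and $\mathbb EZ_{j,\tau}^2\le4L^2/p$. For fixed $W$ and $\lambda>0$, Bernstein's inequality therefore gives, with probability at least $1-2e^{-\lambda}$,
$$|\langle W,Z-\Theta\rangle|\le C\big(\|W\|_F\sqrt{\lambda/p}+\|W\|_{\max}\lambda/p\big).\tag{7}$$

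### A.1 Basic decomposition

Let $\mathbf a_k$ and $\mathbf b_k$ be the uniform probability vectors on $I_k$ and $J_k$, and put $\mathbf b_{m+1}=0$. Then (2) equals $\langle W,Z\rangle$, where
$$W=\sum_{k=0}^m\mathbf a_k(\mathbf b_{m-k}-\mathbf b_{m-k+1})^\top.$$
Its error is the sum of the bias $\langle W,\Theta\rangle-\theta_{i,t}$ and the noise $\langle W,Z-\Theta\rangle$. We bound both on the event of the next lemma.

**Lemma 1 (Neighbor sets).** *With probability at least $1-\delta/2$, for all $k\in[m]$,*
$$\max_{j\in I_k}\|u_j-u_i\|\le Cr_k^{1/\gamma_1},\qquad|I_k|\ge S_{i,r_k}/4,$$
*and the symmetric bounds hold for $J_k$.*

### A.2 Bound on the bias

Expanding and telescoping gives
$$\mathbf a_0\mathbf b_0^\top-W=\sum_{k=1}^m(\mathbf a_k-\mathbf a_{k-1})(\mathbf b_{m+1-k}-\mathbf b_0)^\top.$$
The inner product of the $k$-th summand with $\Theta$ is an average of
$$\theta_{j,\tau}-\theta_{j',\tau}-\theta_{j,t}+\theta_{j',t}$$
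over $j\in I_k$, $j'\in I_{k-1}\subseteq I_k$ and $\tau\in J_{m+1-k}$. By (6) and Lemma 1, its absolute value is at most $Cr_k^{1/\gamma_1}q_{m+1-k}^{1/\gamma_2}$. The absolute bias is thus at most $C\sqrt{\mathbb B}$.

### A.3 Bound on the variance

Put $D=\sum_{k=0}^m(|I_k||J_{m-k}|)^{-1}$. Nestedness gives $\langle\mathbf b_l,\mathbf b_{l'}\rangle=1/|J_{l'}|$ for $l\le l'\le m$. Hence the vectors $\mathbf b_l-\mathbf b_{l+1}$ are orthogonal, with squared norms at most $1/|J_l|$, and $\|W\|_F^2\le D$. Also, $W$ is a difference of two non-negative matrices with entries at most $D$, so $\|W\|_{\max}\le D$.

Given the split, $W$ is supported on $\mathbf N_0\times\mathbf T_0$ and depends only on data outside that block. We may therefore apply (7) conditionally, with $\lambda=\log(8/\delta)$. Lemma 1 gives $\lambda D/p\le16\mathbb V$. After projection, with total probability at least $1-\delta$,
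$$|\hat\theta^{\rm MS}_{i,t}-\theta_{i,t}|\le\min\big\{2L,\ C(\sqrt{\mathbb B}+\sqrt{\mathbb V}+\mathbb V)\big\}.$$
Considering $\mathbb V\le1$ and $\mathbb V>1$ separately proves the theorem. ∎

### A.4 Proof of Lemma 1

In case (a), regard $\hat\rho^{\rm unit}(j)$ as a sum over $\tau\ne t$, with the coin of $\tau$ included in its summand. The summands are independent and bounded by $C/(p^2T)$, and their total variance is at most $C/(p^2T)$. The mean of the sum is within $4L^2/T$ of $\rho^{\rm unit}(u_i,u_j)$. Bernstein's inequality and a union bound give
$$\max_j|\hat\rho^{\rm unit}(j)-\rho^{\rm unit}(u_i,u_j)|\le r_{\min},$$
together with its time analog, with probability at least $1-\delta/4$.

In case (b), Prop. 1 shows, for large $C_0$ and with the same probability, that
$$\max_{j\in\mathbf N_0}\big|\hat\rho^{\rm unit}(j)^{1/2}-\|\Phi(u_j)-\Phi(u_i)\|\big|\le0.4\sqrt{r_{\min}}.$$

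Using (3) in case (a) and Prop. 1 in case (b), we obtain, for $j\in\mathbf N_0$ and $r\ge r_{\min}$,
$$\rho^{\rm unit}(u_i,u_j)\le r\ \Longrightarrow\ \hat\rho^{\rm unit}(j)\le2r\ \Longrightarrow\ \|u_j-u_i\|\le Cr^{1/\gamma_1}.$$

Finally, there are at most $N$ distinct sets $\{j:\rho^{\rm unit}(u_i,u_j)\le r\}$. By Hoeffding's inequality, such a set of size $S\ge C_0\ell$ has fewer than $S/4$ members in $\mathbf N_0$ with probability at most $e^{-S/8}$. A union bound over these sets and their time analogs costs at most $\delta/4$. ∎

## Appendix B. Proof of Prop. 1: Latent coordinates at the parametric rate

### B.1 Two consequences of smoothness

**Lemma 2 (Exponents below 4 improve to 2).** *Let $f$ satisfy the smoothness bounds of Assumption 2. Let $\mu$ be a probability measure on $\mathcal Y$, and put $F(u)=f(u,\cdot)\in L^2(\mu)$. Suppose that $\|F(u)-F(u')\|^2\ge c_f\|u-u'\|^\alpha$ on $\mathcal X$, with $\alpha<4$. Then $\|F(u)-F(u')\|^2\ge c_1\|u-u'\|^2$ on $\mathcal X$, where $c_1>0$ depends only on $(L,c_f,\alpha,\mathcal X)$.*

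*Proof.* The derivative $DF$ is $L$-Lipschitz. Fix a closed ball in $\mathcal X$ with center $u_0$ and radius $a>0$. For $u\in\mathcal X$, a unit vector $e$ and $\lambda\in(0,1]$, both $u''=(1-\lambda)u+\lambda u_0$ and $u''+\lambda ae$ lie in $\mathcal X$. Thus
$$\sqrt{c_f}(\lambda a)^{\alpha/2}\le\|F(u''+\lambda ae)-F(u'')\|\le\lambda a\|DF(u)e\|+C\lambda^2.$$
Since $\alpha/2<2$, a small constant $\lambda$ gives $\|DF(u)e\|\ge c$. Taylor's theorem then yields $\|F(u)-F(u')\|\ge\frac c2\|u-u'\|$ whenever $\|u-u'\|\le c/L$. For larger distances, the hypothesis gives the claim directly. ∎

**Lemma 3 (Uniform concentration).** *Let $f$ satisfy the same smoothness bounds, and put $\psi_{u,u'}(v)=(f(u,v)-f(u',v))^2/\|u-u'\|^2$. Let $(B_\tau,V_\tau)_{\tau\le T}$ be independent pairs in $\{0,1\}\times\mathcal Y$, and fix $\eta>0$. With probability at least $1-Ce^{-cT}$, the average $T^{-1}\sum_\tau B_\tau\psi_{u,u'}(V_\tau)$ is within $\eta$ of its mean for all $u\ne u'$.*

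*Proof.* Each $\psi_{u,u'}$ takes values in $[0,L^2]$ and, by (6), is $2L^2$-Lipschitz. The class of all such functions on $\mathcal Y$ has a finite $\eta/4$-net in the supremum norm. Apply Hoeffding's inequality to each member of the net. ∎

### B.2 Proof of the proposition

In Steps 1–3, the constants $c,C$ do not depend on $K$.

**Step 1: Identification survives the split.** Apply Lemma 2 to the empirical measure of the $v_\tau$. Then apply Lemma 3 with $V_\tau=v_\tau$ and $B_\tau=\mathbf 1\{\tau\in\mathbf T_1\}$. The mean in that lemma is at least $c_1/2-L^2/(2T)$. Arguing in the same way for units, and using $n\ge C_0\ell$, we get with probability at least $1-\delta/12$ that, for all $u,u',v,v'$,
$$\begin{aligned}\sum_{\tau\in\mathbf T_1}(f(u,v_\tau)-f(u',v_\tau))^2&\ge cT\|u-u'\|^2,\\ \sum_{j\in\mathbf N_1}(f(u_j,v)-f(u_j,v'))^2&\ge cN\|v-v'\|^2.\end{aligned}\tag{8}$$

**Step 2: The groups fit the true columns.** Let $\Theta_1$ and $E$ be the blocks of $\Theta$ and $Z-\Theta$ on $\mathbf N_1\times\mathbf T_1$. We use the matrix Bernstein inequality [21, Thm. 1.6]. It states that independent centered $N\times T$ matrices $X_k$ with $\|X_k\|_{\rm op}\le R$ satisfy
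$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|_{\rm op}\ge x\Big)\le(N+T)\exp\Big(-\frac{x^2/2}{V+Rx/3}\Big),$$
where $V$ bounds the operator norms of $\sum_k\mathbb EX_kX_k^\top$ and $\sum_k\mathbb EX_k^\top X_k$. Splitting $E$ into single entries gives $R\le C/p$ and $V\le C\max(N,T)/p$. Hence, with probability at least $1-\delta/12$,
$$\|E\|_{\rm op}\le C\sqrt{NT\ell/(pn)}\le C\sqrt{NT/C_0}.$$

Put $\zeta=K^{-1/d}$, and partition $\mathcal Y$ into at most $K$ cells of diameter at most $C\zeta$. Replacing each $v_\tau$ by a fixed point of its cell turns $\Theta_1$ into a matrix $\Theta^\circ$ with at most $K$ distinct columns. It satisfies $\|\Theta^\circ-\Theta_1\|_F\le C\zeta\sqrt{NT}$.

The matrix $\Delta=\hat\Theta_1-\Theta^\circ$ has rank at most $2K$. By the optimality of $\hat\Theta_1$,
$$\|\Delta\|_F^2\le2\langle\Delta,E+\Theta_1-\Theta^\circ\rangle\le2\|\Delta\|_F\big(\sqrt{2K}\|E\|_{\rm op}+C\zeta\sqrt{NT}\big).$$
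Thus $\|\Delta\|_F\le C\zeta\sqrt{NT}$ once $C_0\ge K/\zeta^2$.

Let $P$ be the orthogonal projection of $\mathbb R^{\mathbf T_1}$ onto the vectors that are constant on each $G_k$. The partition by cells has $K$-means cost at most $\|\Delta\|_F^2$, so $\|\hat\Theta_1(I-P)\|_F^2\le10\|\Delta\|_F^2$. The triangle inequality now gives
$$\|\Theta_1(I-P)\|_F^2\le C\zeta^2NT.\tag{9}$$

**Step 3: Pooling preserves differences between rows.** For every vector $w$, summing over the non-empty groups,
$$\|(I-P)w\|^2=\sum_k\frac1{2|G_k|}\sum_{\tau,\tau'\in G_k}(w_\tau-w_{\tau'})^2.\tag{10}$$
Apply this to each row of $\Theta_1$ and sum. By (9) and the second line of (8),
$$\sum_k\frac1{2|G_k|}\sum_{\tau,\tau'\in G_k}\|v_\tau-v_{\tau'}\|^2\le C\zeta^2T.$$
Now take $w_\tau=f(u,v_\tau)-f(u',v_\tau)$. By (6), (10) and the last display,
$$\|(I-P)w\|^2\le C\zeta^2T\|u-u'\|^2.$$
If $K_0$ is large enough, the first line of (8) then gives $\|Pw\|^2\ge cT\|u-u'\|^2$.

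**Step 4: Conclusion.** Since $\|Pw\|_\infty\le L\|u-u'\|$, for $u\ne u'$ we have
$$\sqrt K\|\Phi(u)-\Phi(u')\|\ge\|\Phi(u)-\Phi(u')\|_1=\frac{\|Pw\|_1}T\ge\frac{\|Pw\|^2}{T\|Pw\|_\infty}\ge c\|u-u'\|.$$
In the other direction, $\|\Phi(u)-\Phi(u')\|\le\|w\|_1/T\le\rho^{\rm unit}(u,u')^{1/2}$.

Given the split, the groups are independent of the block $\mathbf N_0\times\mathbf T_1$. Each coordinate of $\hat x_j$ is a weighted sum over that block, with $\|W\|_F\le T^{-1/2}$ and $\|W\|_{\max}\le1/T$. Inequality (7) with $\lambda=C\ell$ and a union bound give the claimed bound on $\hat x_j-\Phi(u_j)$. The argument for $\Psi$ and $\hat y_\tau$ is symmetric, and the two union bounds together cost at most $\delta/12$. ∎

## Appendix C. Proofs of Cors. 1 and 2: Error rates

**Proof of Cor. 1.** Let $\gamma=\alpha$ in part (a) and $\gamma=2$ in part (b). Put $\kappa=\gamma\beta$, $C_1=\max(C_S,C_0/c_S)$ and
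$$h=\max\{r_{\min}^{1/\gamma},(C_1\ell/N)^{1/\kappa}\},\qquad g=\max\{q_{\min}^{1/\gamma},(C_1\ell/T)^{1/\kappa}\},$$
$$b_*^{2+\kappa}=\frac1p\Big(\frac1{NT}+\frac{r_{\min}^\beta}T+\frac{q_{\min}^\beta}N\Big).$$
If any of $h,g,b_*$ exceeds 1, then $pn\le C\ell$, and the claims follow because the error is at most $2L$.

Otherwise, let $m\ge1$ be the smallest integer with $b:=2^{m-1}hg\ge b_*$, and take
$$r_k=(2^{k-1}h)^\gamma,\qquad q_k=(2^{k-1}g)^\gamma.$$
The hypotheses of Thm. 3.1 hold, $m\le C\ell$, and $\mathbb B=m^2b^2$.

For $k\ge1$, condition (4) gives $S_{i,r_k}\ge c_SN\min(1,2^{k-1}h)^\kappa$, and similarly for $S_{t,q_k}$. Consider the terms $1/(S_{i,r_k}S_{t,q_{m-k}})$. A term that involves a threshold above 1 is at most $C/n$. Each remaining term is at most
$$\frac{Ch^\kappa}{Tb^\kappa}\quad(k=0),\qquad\frac C{NTb^\kappa}\quad(0<k<m),\qquad\frac{Cg^\kappa}{Nb^\kappa}\quad(k=m).$$
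We have $h^\kappa\le r_{\min}^\beta+C_1\ell/N$, and similarly for $g$. Therefore $\mathbb V=\widetilde O(b_*^{2+\kappa}b^{-\kappa}+1/(pn))$. Since $b_*\le b\le\max(2b_*,hg)$,
$$\mathbb B+\mathbb V=\widetilde O\big(b_*^2+h^2g^2+1/(pn)\big).$$

In part (a),
$$b_*^{2+\alpha\beta}=\widetilde O(N^{-2}+N^{-1-\beta/2}),\qquad h^2g^2=\widetilde O(N^{-2/\alpha}+N^{-4/(\alpha\beta)}).$$
In part (b), using $h,g\le1$,
$$b_*^{2+2\beta}=\widetilde O\big((pNT)^{-1}+(pn)^{-1-\beta}\big),\qquad h^2g^2\le r_{\min}+q_{\min}+\widetilde O((NT)^{-1/\beta}).$$
Substitution gives both claims. ∎

**Proof of Cor. 2.** In Example 1, take $m=2$, $r_1=r_{\min}$, $q_1=q_{\min}$ and $r_2=q_2=4L^2$. Then $S_{i,r_2}=N$ and $S_{t,q_2}=T$, so
$$\mathbb B\le\frac{C\ell}{pn},\qquad\mathbb V\le\frac{C\ell}p\Big(\frac1T+\frac{M^2}{NT}+\frac1N\Big).$$

In Example 2, $\rho^{\rm unit}(u,u')\le L^2\|u-u'\|^2$. For $r\le1$, a ball of radius $\sqrt r/L$ centered in the cube meets the cube in volume at least $cr^{d/2}$. Chernoff's inequality and a union bound over dyadic radii give (4) with $\beta=d/2$ for all $i,t$, with probability at least $1-1/(N+T)$. Now apply Cor. 1(b). ∎

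## Appendix D. Proof of Thm. 3.2: Guarantee for $\hat\Theta^{\rm bal}$

It suffices to prove the bound for a fixed $(i,t)$ with failure probability $\delta$. Apply Lemma 2 to the uniform measure, and then Lemma 3 with $B_\tau=1$ and random $V_\tau=v_\tau$. Doing the same for units shows that (3) holds with exponents 2 and a new constant, with probability at least $1-\delta/4$. Prop. 1 then applies, and we work on its event.

Write $\xi=(u,v)$, $\xi_0=(u_i,v_t)$ and
$$H(\xi)=\big(\Phi(u)-\Phi(u_i),\ \Psi(v)-\Psi(v_t)\big).$$
The coordinates of $H$ inherit the derivative and Hölder bounds of $f$, up to a constant. Prop. 1 gives
$$\|H(\xi)-H(\xi')\|\ge c\|\xi-\xi'\|,\qquad\|z_{j,\tau}-H(u_j,v_\tau)\|\le C\epsilon.\tag{11}$$

### D.1 The objective bounds the error

**Lemma 4 (Taylor expansion in the pooled coordinates).** *There is a polynomial $Q$ on $\mathbb R^{2K}$, of degree at most $\bar s$ and with coefficients bounded by $C$, such that*
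$$|f(\xi)-Q(H(\xi))|\le C\|\xi-\xi_0\|^s\quad\text{on }[0,1]^{2d}.$$

*Proof.* Put $\Delta=\xi-\xi_0$. Say that a function has order $k$ if it equals $\pi(\Delta)+O(\|\Delta\|^s)$, where $\pi$ has bounded coefficients and only monomials of degrees $k,\dots,\bar s$. Order $\bar s+1$ thus means $O(\|\Delta\|^s)$.

By (11), the smallest singular value of $DH$ is at least $c$ in the interior of the cube, and hence everywhere by continuity. So $DH(\xi_0)$ has a left inverse $\Lambda$ of bounded norm. By Taylor's theorem, $f-f(\xi_0)$ has order 1, and each coordinate of $\Lambda H(\xi)-\Delta$ has order 2.

Suppose that a function has order $k\le\bar s$, and let $\pi_k$ be its homogeneous part of degree $k$. Expanding shows that $\pi_k(\Lambda H(\xi))-\pi_k(\Delta)$ has order $k+1$, because monomials of degree above $\bar s$ are $O(\|\Delta\|^s)$. Subtracting $\pi_k(\Lambda H(\xi))$ from the function therefore raises its order by one. Start from $f-f(\xi_0)$ and repeat this $\bar s$ times. ∎

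Note that $Q(0)=\theta_{i,t}$ and that $Q$ is Lipschitz on bounded sets. Since $\epsilon\le1$, Lemma 4 and (11) give
$$|\theta_{j,\tau}-Q(z_{j,\tau})|\le C(\|z_{j,\tau}\|^s+\epsilon).$$
Expanding $Q$ in monomials yields $|\langle W,\Theta\rangle-\theta_{i,t}|\le C\mathcal L(W)$ for every $W$ supported on $\mathbf N_0\times\mathbf T_0$.

Given the factors and the split, $\hat W$ is independent of the data in that block. By (7), outside a further event of probability $\delta/4$,
$$|\hat\theta^{\rm bal}_{i,t}-\theta_{i,t}|\le C\mathcal L(\hat W)\le2C\inf_W\mathcal L(W).\tag{12}$$

### D.2 Good weights exist

Put $h=\mathcal R_s^{1/(2s)}$. By (5) and the definition of $\mathcal R_s$,
$$h\le1,\qquad nh^d\ge C_0\ell,\qquad\epsilon\le h^s,\qquad\frac\ell{pNTh^{2d}}\le h^{2s}.\tag{13}$$

Condition on $u_i$, and choose a cube of side $h$ inside $[0,1]^d$ that contains it. Let $u\mapsto\bar u$ rescale this cube to $[0,1]^d$. Let $I$ be the set of $j\in\mathbf N_0\setminus\{i\}$ with $u_j$ in the cube. With $\phi$ the vector of monomials of degree at most $\bar s$, put
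$$\hat\Gamma=\frac1{Nh^d}\sum_{j\in I}\phi(\bar u_j)\phi(\bar u_j)^\top.$$
Its mean is $\frac{N-1}{2N}\int_{[0,1]^d}\phi\phi^\top$, which is positive definite. By Bernstein's inequality, each entry deviates from its mean by at most $C\sqrt{\ell/(Nh^d)}$, with total probability at least $1-\delta/8$. For large $C_0$, this gives $\|\hat\Gamma^{-1}\|_{\rm op}\le C$. The entry for the constant monomial gives $|I|\le CNh^d$.

The weights
$$w_j=(Nh^d)^{-1}\phi(\bar u_i)^\top\hat\Gamma^{-1}\phi(\bar u_j)\,\mathbf 1_{j\in I}$$
satisfy $\sum_jw_j\phi(\bar u_j)=\phi(\bar u_i)$. Construct time weights $w'$ in the same way, at a further cost of $\delta/8$, and set $W=ww'^\top$. These weights reproduce the value at $\xi_0$ of every polynomial in $\xi$ of degree at most $\bar s$. They are supported within distance $Ch$ of $\xi_0$, and
$$\sum_{j,\tau}|W_{j,\tau}|\le C,\qquad\|W\|_F^2+\|W\|_{\max}\le\frac C{NTh^{2d}}.$$

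Each function $H(\xi)^\nu$ is within $Ch^s$ of its Taylor polynomial on this support. By (11), the first two sums in $\mathcal L(W)$ are therefore at most $C(h^s+\epsilon)$. By (13), the last two terms are at most $Ch^s$. Hence $\mathcal L(W)\le Ch^s=C\sqrt{\mathcal R_s}$, and (12) completes the proof. ∎

## Appendix E. Proof of Thm. 3.3: Minimax lower bounds

### E.1 A testing lemma

**Lemma 5 (Many independent tests).** *Suppose that, given some side information, $\Theta=\Theta^0+\sum_{k=1}^M\omega_k\Delta^k$. Here the $\omega_k$ are independent fair bits, $\Theta^0$ is known, and the known matrices $\Delta^k$ have disjoint supports. If*
$$a\le\|\Delta^k\|_{\max}\le\tfrac12,\qquad p\|\Delta^k\|_F^2\le\tfrac1{12}\log M\qquad\text{for all }k,$$
*then every estimator satisfies $\mathbb P(\|\hat\Theta-\Theta\|_{\max}<a/2)\le e^{-\sqrt M/4}$.*

*Proof.* The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. So shifting the mean of one entry by $x$, with $|x|\le1/2$, leaves a Hellinger affinity of at least $1-p\pi^2x^2/8\ge e^{-3px^2}$.

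Affinities multiply over entries. Le Cam's inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ [20, Lem. 2.3] shows that the Bayes error for $\omega_k$ is at least
$$\tfrac14e^{-6p\|\Delta^k\|_F^2}\ge\tfrac14M^{-1/2}.$$
The posterior factorizes over $k$. Hence no rule recovers all the bits with probability above $(1-\frac14M^{-1/2})^M$. An estimate within $a/2$ of $\Theta$ would recover them all. ∎

Below, $\varphi$ is a smooth function with values in $[0,1]$, supported in the open unit cube of the relevant dimension. It equals 1 on the middle cube, where all coordinates lie in $[1/4,3/4]$. We also use that $\int_{[0,1]^d}vv^\top dv\succeq I/12$.

### E.2 Proof of part (a)

By symmetry, assume that $N\ge T$.

**The term $\ell/(pn)$.** Take $f(u,v)=\langle u,v\rangle$, which lies in $\mathcal F(s,\alpha)$. Let $x$ be the largest number of the form $1/(2k)$, $k\in\mathbb N$, with $pTx^2\le\frac1{12}\log N$. By (5), $x^2\asymp\ell/(pn)$.

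Let $\omega_j$ be the parity of $\lfloor u_{j,1}/x\rfloor$. Reveal every $v_\tau$ and every $u_j-\omega_jxe_1$. The $N$ bits remain independent and fair, and bit $j$ adds $(xv_{\tau,1})_\tau$ to row $j$. With probability $1-2^{-T}$, some $v_{\tau,1}\ge1/2$. Lemma 5 then applies with $a=x/2$.

**The nonparametric term.** We may assume that it is the larger term in $\mathcal R_s$. Put $h=1/\lfloor\mathcal R_s^{-1/(2s)}\rfloor$. Then
$$h^{2s}\asymp\mathcal R_s,\qquad pNTh^{2s+2d}\le C\ell,\qquad nh^d\ge C_0\ell.$$
For a small constant $\eta>0$ and independent fair bits $\omega_k$, let
$$f_\omega(u,v)=\langle u,v\rangle+\eta h^s\sum_{k\in\{0,\dots,1/h-1\}^{2d}}\omega_k\,\varphi\big((u,v)/h-k\big).$$
The second term has $C^2$ norm and Hölder-$s$ norm at most $C\eta$. Therefore
$$\|f_\omega(u,\cdot)-f_\omega(u',\cdot)\|_{L^2}\ge(12^{-1/2}-C\eta)\|u-u'\|,$$
and the same holds in the other argument. Thus $f_\omega\in\mathcal F(s,\alpha)$.

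There are $M=h^{-2d}$ bits. Since $h^{2s+2d}\le C/N$, we have $\log M\ge c\ell$ for large $n$. Reveal all the factors. By Chernoff's inequality, with probability tending to one, each grid cube in $[0,1]^d$ contains at most $2Nh^d$ unit factors and $2Th^d$ time factors, and its middle cube contains at least one of each. On this event,
$$\|\Delta^k\|_{\max}=\eta h^s,\qquad p\|\Delta^k\|_F^2\le4\eta^2pNTh^{2s+2d}\le\tfrac1{12}\log M$$
for small $\eta$. Lemma 5 applies with $a=\eta h^s$. Since the supremum over $f$ is at least the average over $\omega$, part (a) follows. ∎

### E.3 Proof of part (b)

Put $h=(pn)^{-1/4}$ and $g=h^{2/(d+2)}$, so that $g\to0$ and $h/g\to0$. Write $u=(x,w)$ with $x\in[0,1]$ and $w\in[0,1]^{d-1}$, and let $\tilde u=(x^2,w)$. Take
$$f(u,v)=\langle\tilde u,v\rangle+g^2\sin(x/g)\,\varphi(v/g).$$

**Membership in $\mathcal F(2,4)$.** The derivatives of $f$ up to order two are bounded uniformly in $g$. Since $|x^2-x'^2|\ge(x-x')^2$ for $x,x'\ge0$, we have $\|\tilde u-\tilde u'\|^2\ge\|u-u'\|^4/d$. Integrating only over $v\notin[0,g]^d$ gives the unit condition with $\alpha=4$ for small $g$.

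For the time condition, $\int\tilde u\tilde u^\top du\succeq I/12$, while the second term of $f$ has $v$-gradient of size $O(g)$. That condition therefore holds with exponent 2, and so also with exponent 4.

**The bits.** For each unit with $x_j<2h$, write $x_j=\bar x_j+\omega_jh$ with $\bar x_j\in[0,h)$. Reveal everything about the factors except these bits, which remain independent and fair. With probability tending to one:

- the number $M$ of bits is at least $nh\to\infty$;
- at most $2ng^d$ time factors lie in $[0,g]^d$;
- at least one time factor has $\varphi(v_\tau/g)=1$.

The last two statements use $ng^d\ge\sqrt n$.

Bit $j$ changes row $j$ by
$$\Delta^j_\tau=(2\bar x_jh+h^2)v_{\tau,1}+g^2\Big\{\sin\frac{\bar x_j+h}g-\sin\frac{\bar x_j}g\Big\}\varphi(v_\tau/g).$$
For large $pn$, the difference in braces lies in $[h/(2g),h/g]$. Hence $hg/2\le\|\Delta^j\|_{\max}\le1/2$, and
$$p\|\Delta^j\|_F^2\le18pnh^4+4pnh^2g^{d+2}=22\le\tfrac1{12}\log M$$
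for large $n$. Lemma 5 applies with $a=hg/2$. Since $h^2g^2=(pn)^{-(d+4)/(2d+4)}$, the proof is complete. ∎
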